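# The oracle complexity of local cuts for mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Chvátal, Cook and Espinoza generate cutting planes for a mixed-integer set by mapping it to a smaller space and separating there with an optimization oracle. We determine the worst-case number of oracle calls when separation is exact and the oracle is the only access to the set. Consider mixed 0–1 sets in $[-1,1]^n$, mapped to $\mathbb R^k$, with integral data and with constraint and mapping coefficients of absolute value at most $\Delta\le 2^n$. Assume that $k\le n$ exceeds an absolute constant. The center-of-gravity method uses $O(k^2n\log(n\Delta))$ calls. We prove that every deterministic algorithm needs $\Omega(k^2n\log(\Delta+1))$ calls, which is tight for $\Delta\ge n^{\varepsilon}$, and that every randomized algorithm needs $\Omega(k^2n\log(\Delta+1)/\log^2n)$ calls. For $\{0,\pm1\}$ matrices, separation in the full space thus has cubic oracle complexity up to logarithmic factors, whereas $O(n^2\log n)$ calls suffice for pure 0–1 sets. The hard instances have formulations of polynomial size.

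**Mathematics Subject Classification** 90C11 · 90C57 · 90C60 · 68Q17

## 1 Introduction

Let

$$P_{IP}=\{x\in[-1,1]^n:\ Ax\le b;\ x_j\in\{0,1\},\ \forall j\in I\}\tag{1}$$

be a mixed 0–1 set, where $A$ and $b$ are integral and the entries of $A$ are bounded in absolute value by an integer $\Delta\ge1$. Let $\pi:\mathbb R^n\to\mathbb R^k$, with $2\le k\le n$, be a linear mapping whose matrix is integral and obeys the same bound, and put $P=\operatorname{conv}\pi(P_{IP})$. Given $x^*\in\mathbb Q^k$, the *separation problem* asks for an inequality that holds on $P$ and fails at $x^*$, or for the answer that $x^*\in P$. Composing such an inequality with $\pi$ gives a cutting plane for $P_{IP}$.

Grötschel et al. [9] showed that separation reduces in polynomial time to linear optimization. Boyd [4] used optimization oracles to generate cuts in practice, and Applegate et al. [1] combined them with mappings in their *local cuts* for the traveling salesman problem. Chvátal et al. [6] carried local cuts over to general mixed-integer programming. They expected a small mapped space to need far fewer oracle calls, and they observed speed-ups by factors of 400 to 5,500. On some instances their full-space routine found no valid cut within 2,048 calls. It is natural to ask how much of this cost any separation method must pay, and how the cost is affected by continuous variables.

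Upper bounds come from convex optimization. The center-of-gravity method (see [18]) and the method of Vaidya [19] reach accuracy $\delta$ with $O(k\log(k/\delta))$ calls. Lee et al. [13] give the resulting reduction from weak separation to weak optimization. Exact optimization from a separation oracle is studied by Jiang [11] and Dadush et al. [7], and Basu [3] surveys the corresponding mixed-integer questions.

The closest lower bounds are of two kinds. Nemirovski and Yudin [18] proved that minimizing a convex function over a box takes $\Omega(k\log(1/\delta))$ subgradient calls, and Braun et al. [5] give a distributional version. These bounds concern a prescribed accuracy and place no limit on the size of the data. Maass and Turán [16] proved that learning a halfspace on $\{0,\dots,R\}^k$ takes $\Omega(k^2\log(R+1))$ counterexamples. Their adversary may return any violating point, whereas an optimization oracle must return the best one. The recent nearly quadratic bounds of Kerger [12] and Vempala [20] concern function-value and membership oracles.

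In this paper we prove lower bounds that match the center-of-gravity method, either exactly or up to logarithmic factors. For $\Delta\le2^n$ and $k$ above an absolute constant, the worst-case number of calls satisfies the following bounds.

| | Mapping to $\mathbb R^k$ | $k=n$, $\Delta=1$ |
|---|---|---|
| Sufficient, deterministic | $O(k^2n\log(n\Delta))$ | $O(n^3\log n)$ |
| Necessary, deterministic | $\Omega(k^2n\log(\Delta+1))$ | $\Omega(n^3)$ |
| Necessary, randomized | $\Omega(k^2n\log(\Delta+1)/\log^2n)$ | $\Omega(n^3/\log^2n)$ |

If all variables are binary, then $O(k^2\log(n\Delta))$ calls suffice. Continuous variables therefore cost a factor of $n$, up to logarithms, and this factor persists in the mapped space. The deterministic bound needs only $O(\log n)$ binary variables, and it holds even if the oracle accepts nonlinear objectives and side constraints. We also show that, for $k=n$, an algorithm making polynomially many calls in parallel needs $\Omega(n^2/\log^3n)$ rounds.

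Section 2 fixes the model and records the upper bound. In Sect. 3 we show how to write certain disjunctions in the form (1). The deterministic lower bound is proved in Sect. 4, and the randomized and parallel bounds in Sect. 5. We close in Sect. 6 with some remaining questions. All logarithms are to base two.

## 2 Counting oracle calls

An algorithm is given $n,k,\Delta,I,\pi$ and $x^*$, but not $A$ or $b$. For $c\in\mathbb Q^k$, the oracle *OPT* returns the lexicographically largest maximizer of $c^Ty$ over $P$, or reports that $P$ is empty. Only calls to the oracle are counted. A randomized algorithm must be correct with probability at least $2/3$ on every instance.

*Ties.* Suppose the vertices of $P$ lie in a known finite set $V$. A small rational perturbation of $c$ takes distinct values on $V$, and orders $V$ first by $c$ and then lexicographically. Thus any optimization oracle can simulate *OPT*, and we may assume that objectives take distinct values on $V$.

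Say that a polytope has *height* at most $R$ if, for each vertex $v$, some positive multiple of $(v,1)$ is an integer vector with entries in $[-R,R]$. The next result is a routine use of the center-of-gravity method. We include a proof that does not depend on the encoding length of $x^*$.

**Theorem 1** *The separation problem for polytopes in $\mathbb R^k$ of height at most $R$ can be solved deterministically with $O(k^2\log(kR))$ calls.*

*Proof* By Cramer's rule, the cone generated by the vectors $(v,1)$ is defined by inequalities $h^Tz\le0$ with $h$ integral and $\|h\|_\infty\le H:=(kR)^k$. Let $\mathcal H$ consist of the integer vectors $h\in[-H,H]^{k+1}$ such that $h^T(x^*,1)>0$ and $h^T(v,1)\le0$ for all vertices $v$ found so far. If $\mathcal H$ is empty, then $x^*\in P$.

Otherwise put $\delta=1/(20(k+1)^2R)$ and $K=\operatorname{conv}\mathcal H+[-\delta,\delta]^{k+1}$. Let $g$ be the centroid of $K$, and choose a rational $h\in\operatorname{conv}\mathcal H$ with $\|g-h\|_\infty\le\delta$. The point $x^*$ violates $h^T(y,1)\le0$. One call either shows that this inequality is valid for $P$, or produces a vertex whose integer vector $z$ has $h^Tz>0$.

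Suppose that in the second case $\mathcal H$ does not become empty. The old set then contains vectors $h',h''$ with $h'^Tz\le0$ and $h''^Tz\ge1$, so the range of $y^Tz$ over $K$ has length at least one. Comparing $K$ with the two cones over any of its sections shows that, for uniform $y\in K$, the density of $y^Tz$ is at most $k+1$.

The new body lies in $\{y\in K:y^Tz\le g^Tz+2\delta\|z\|_1\}$. By Grünbaum's theorem [10], a halfspace bounded by a hyperplane through $g$ contains at most a fraction $1-1/e$ of $K$. The volume is therefore multiplied by at most $1-1/e+1/10<3/4$. It starts below $(2H+2)^{k+1}$ and is at least $(2\delta)^{k+1}$ while $\mathcal H\neq\emptyset$. The bound follows. □

**Corollary 2** *The separation problem for $P=\operatorname{conv}\pi(P_{IP})$ can be solved with $O(k^2n\log(n\Delta))$ calls. If all variables are binary, then $O(k^2\log(n\Delta))$ calls suffice.*

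*Proof* A vertex of $\operatorname{conv}P_{IP}$ is a vertex of a polytope obtained by fixing the binary variables. Its coordinates have a common denominator at most $(n\Delta)^n$, so $P$ has height at most $(n\Delta)^{n+1}$. In the pure 0–1 case the height is at most $n\Delta$. □

Our lower bounds hold in a setting more favorable to the algorithm. It need only decide whether $x^*\in P$, the mapping $\pi$ is the projection onto the first $k$ coordinates, and the oracle optimizes over $P_{IP}$ itself, in all $n$ variables.

## 3 Writing disjunctions with small coefficients

From now on $n$ is large and $\Delta\le2^n$. Let $q$ be the largest power of two not exceeding $\Delta+1$, and put

$$m=\lfloor n/16\rfloor,\qquad N=m\log q.$$

Then $N=\Theta(n\log(\Delta+1))$ and $N\le n^2$. Call an inequality in $w\in\mathbb R^\nu$ *simple* if it has the form

$$\epsilon w_i+\alpha w_\nu+\beta\le0,$$

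where $i<\nu$, $\epsilon\in\{0,\pm1\}$, and $\alpha,\beta\in[-1,1]$ are multiples of $2^{-N}$. A *subcube* of $\{0,1\}^p$ is a subset obtained by fixing some coordinates.

**Lemma 3** *Let $\nu+p\le n/2$. There is an affine map $\phi(w,\xi)=(w/4,\xi,\dots)$ from $\mathbb R^{\nu+p}$ to $\mathbb R^n$ with the following property. Let $C_1,\dots,C_s$ be subcubes that partition $\{0,1\}^p$, and let each $Q_j$ be the possibly empty subset of $[-1,1]^\nu$ defined by a list of simple inequalities. Put $S=\bigcup_j(Q_j\times C_j)$. Then $\phi(S)$ has the form (1), with $p$ binary variables and with $O(n)$ constraints in addition to one for each listed inequality.*

*Proof* Use variables $w'=w/4$ and $\xi$. Add four equal variables with sum one, call one of them $t$, and impose $-t\le w'_i\le t$. For each choice $v_0\in\{w'_\nu,t\}$, add variables $v_j,v'_j$ for $1\le j\le m$, with

$$v_{j-1}=(q-1)v_j+v'_j,\qquad v'_j=v_j.$$

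Then $v_j=q^{-j}v_0$. Fix any remaining variables at zero. These equations define $\phi$.

Expand $|\alpha|$ and $|\beta|$ in base $q$. This expresses one quarter of the left side of a simple inequality as a linear form with integer coefficients of absolute value at most $q-1\le\Delta$. Its value is at most $3/4$. For an inequality listed for $Q_j$, require this form to be at most the number of fixed coordinates of $C_j$ on which $\xi$ disagrees. That number is affine in $\xi$ with coefficients $0,\pm1$. The resulting constraint is the simple inequality when $\xi\in C_j$, and is redundant otherwise. □

The map $\phi$ does not depend on $S$ and preserves the lexicographic order, so an oracle for $S$ simulates one for $\phi(S)$. Suppose that $\nu\le k$, and let $x^*=\pi(\phi(\bar w,\bar\xi))$. Then $x^*\in P$ if $(\bar w,\bar\xi)\in\operatorname{conv}S$. On the other hand, $x^*\notin P$ if an inequality in $w$ alone separates $(\bar w,\bar\xi)$ from $S$. We can therefore work directly with $S$.

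## 4 Deterministic algorithms

### 4.1 A selection game

Let $R\ge1$ be an integer, let $D=\{-R,-R+2,\dots,R\}$, and put $h=\log(R+1)$. In each round an adversary offers a nonempty set $U\subseteq D^{2d}$ that satisfies $U=-U$ and is contained in all earlier offers. A player then picks any point of $U$. The adversary *survives $T$ rounds* if it can make a $(T+1)$st offer and the origin is outside the convex hull of the first $T$ picks.

We give a strategy that survives $\Omega(d^2h)$ rounds. It runs in phases $j=0,\dots,J-1$, where $J=\lfloor dh/16\rfloor$. Write points as $(a,b)\in D^d\times D^d$. At the start of phase $j$ we have a symmetric set $A_j\subseteq D^d$, a linear function $f_j$, and a scale $s_j=2^{-8j}s_0$. Initially

$$A_0=D^d,\qquad f_0(a,b)=\sum_{i=1}^d(R+1)^{i-1}b_i,\qquad s_0=(R+1)^d-1.$$

Note that $f_0$ takes every value in $\{-s_0,-s_0+2,\dots,s_0\}$. The offers in phase $j$ have the form

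$$U_j(A)=\{(a,b)\in A\times D^d:\ |f_j(a,b)|\le s_j\},\qquad A\subseteq A_j.$$

The phase returns a vector $g_j$ and a set $A_{j+1}\subseteq A_j$, and we put

$$f_{j+1}(a,b)=f_j(a,b)+s_j\,g_j^Ta.$$

This tilts the hyperplane so that the new picks lie on its positive side. The tilt must barely affect the earlier picks and most of $A_j$.

For each pick $(a,b)$ made in a phase $i<j$, call $\tilde a=4^{-(j-i)}a$ an *old vector*. Define

$$\Sigma_j=\frac1{|A_j|}\sum_{a\in A_j}aa^T,\qquad M_j=16^{-j}\mathrm{Id}+\frac1d\sum_{\tilde a\text{ old}}\tilde a\tilde a^T,\qquad G_j=\Sigma_j+M_j.$$

During phase $j$ we use coordinates in which $G_j$ is the identity. That is, we replace $a$ by $G_j^{-1/2}a$ and $g$ by $G_j^{1/2}g$, which preserves $g^Ta$. Norms and projections refer to these coordinates, in which

$$\Sigma_j\preceq\mathrm{Id},\qquad M_j\preceq\mathrm{Id}.\tag2$$

The phase is described in Algorithm 1, where $\tau=\lfloor2^{-18}d\rfloor$. It uses two devices from discrepancy theory. Constraints that become critical are frozen, as in Lovett and Meka [15], and steps are taken orthogonally to the gradient of a potential, as in Levy et al. [14].

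**Algorithm 1** PHASE$(j)$

1. $g\leftarrow0$.
2. **If** at least half of the vectors in $A_j$ have $\|a\|^2<d/16$, **return** $g$ and the set of these vectors. The phase is then *idle*; otherwise it is *active*.
3. $W\leftarrow\{0\}$, $\ E\leftarrow A_j$, $\ A\leftarrow\{a\in A_j:d/16\le\|a\|^2\le4d\}$.
4. **Repeat** $\tau$ times:
   - (a) Offer $U_j(A)$, and let $(a,b)$ be the pick.
   - (b) Let $a^\perp=a-\operatorname{proj}_Wa$ and $v=(2-g^Ta)\,a^\perp/\|a^\perp\|^2$. Set $g\leftarrow g+v$.
   - (c) $E\leftarrow\{a'\in E:|g^Ta'|\le1/2\}$.
   - (d) Enlarge the subspace $W$ by $a$, by $\sum_{a'\in E}(g^Ta')a'$, and by every old vector with $|g^T\tilde a|\ge1$.
   - (e) $A\leftarrow\{a'\in A\cap E:\|\operatorname{proj}_Wa'\|^2\le d/32\}$.
5. **Return** $g$ and $A$.

### 4.2 Analysis of the strategy

**Lemma 4** *In an active phase, the set $A$ is always symmetric and has at least $|A_j|/8$ elements. The returned vector satisfies:*

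1. *$g_j^Ta=2$ for every pick $(a,b)$ of the phase;*
2. *$|g_j^Ta|\le1/2$ for every $a\in A_{j+1}$;*
3. *$|g_j^T\tilde a|\le16$ for every old vector.*

*Proof* Symmetry and statement 2 hold by construction. Step (b) makes $g^Ta=2$. The vector $a$ then enters $W$, and all later steps are orthogonal to $W$. This proves statement 1.

A pick has $\|a^\perp\|^2\ge d/32$ and $|g^Ta|\le1/2$ before the step, so $\|v\|^2\le200/d$. Also $g\in W$ before every step, so the steps are mutually orthogonal. At all times, therefore,

$$\|g\|^2=\sum\|v\|^2\le200\tau/d\le2^{-10}.\tag3$$

By (2), an old vector has $\|\tilde a\|^2\le d$. One step thus changes $g^T\tilde a$ by less than 15. Once $|g^T\tilde a|\ge1$, the value no longer changes. This proves statement 3. It also shows that the number of old vectors put into $W$ is at most

$$\sum_{\tilde a}(g^T\tilde a)^2\le d\,g^TM_jg\le2^{-10}d.$$

Hence $\dim W\le2\tau+2^{-10}d\le2^{-9}d$.

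It remains to bound $|A|$. The mean of $\|a\|^2$ over $A_j$ is at most $d$, so at most a quarter of $A_j$ has $\|a\|^2>4d$. Step 3 therefore keeps at least a quarter of $A_j$. The mean of $\|\operatorname{proj}_Wa\|^2$ is at most $\dim W$. Since $W$ only grows, the projection tests in step (e) remove at most a fraction $32\cdot2^{-9}=1/16$ of $A_j$ in total.

Finally, put $X(a)=g^Ta$ for $a\in E$. For $a\in A_j\setminus E$, let $X(a)$ be the value of $g^Ta$ when $a$ left $E$. A step increases $\sum_aX(a)^2$ by

$$2v^T\sum_{a\in E}(g^Ta)a+\sum_{a\in E}(v^Ta)^2.$$

The first term vanishes by step (d), and the second is at most $|A_j|\,\|v\|^2$. By (3), the mean of $X^2$ is at most $2^{-10}$. Since $|X|>1/2$ outside $E$, at most a fraction $2^{-8}$ of $A_j$ has left $E$. The result follows from $1/4-1/16-2^{-8}>1/8$. □

No picks are made in an idle phase, so we must show that many phases are active. We charge idle phases to a determinant, as in the outlier removal of Dunagan and Vempala [8].

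**Lemma 5** *For large $d$, at least $(J-2h-\log(2d))/6$ phases are active.*

*Proof* In an idle phase, $\operatorname{tr}(G_j^{-1}G_{j+1})\le d/16+d/16=d/8$. In an active phase this trace is at most $4d+(d+4\tau)/16\le8d$. Put $\Psi_j=\frac1d\log\det G_j$, computed in the original coordinates. By the inequality of arithmetic and geometric means, $\Psi_j$ falls by at least 3 in an idle phase and rises by at most 3 in an active one. Moreover $\Psi_0\le\log(R^2+1)\le2h$.

To bound $\Psi_J$ from below, let $r=\lceil d/2\rceil$. A subspace of dimension less than $r$ contains at most $(R+1)^{r-1}$ points of $D^d$, while

$$|A_J|\ge2^{dh-3J}\ge2(R+1)^{r-1}.$$

Thus $r$ independent uniform samples from $A_J$ are linearly independent with probability at least $2^{-r}$. In that event their Gram determinant is a positive integer. By the Cauchy–Binet formula, the expected Gram determinant is $r!\,e_r$, where $e_r$ is the sum of the principal $r\times r$ minors of $\Sigma_J$. So $e_r\ge2^{-r}/r!\ge(2d)^{-d}$, and

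$$\det G_J\ge\det(\Sigma_J+16^{-J}\mathrm{Id})\ge16^{-J(d-r)}e_r.$$

This gives $\Psi_J\ge-2J-\log(2d)$. If $J'$ phases are active, then

$$2h+3J'-3(J-J')\ge-2J-\log(2d),$$

which is the claim. □

**Theorem 6** *There are absolute constants $c_0>0$ and $d_0$ such that, for all $d\ge d_0$ and $R\ge1$, the adversary can survive $\lfloor c_0d^2\log(R+1)\rfloor$ rounds.*

*Proof* Run the $J$ phases and then offer $U_J(A_J)$. By Lemma 5 there are $\Omega(\tau dh)=\Omega(d^2h)$ picks.

The offers are symmetric, and they decrease within each phase. If $(a,b)\in U_{j+1}(A_{j+1})$, then $|f_j(a,b)|\le s_{j+1}+s_j/2\le s_j$. Hence they also decrease between phases.

For $a\in A_j$ we have $|\sum_{i<j}s_ig_i^Ta|\le s_0$, so some $b\in D^d$ gives $|f_j(a,b)|\le1$. Since $s_j\ge(2^{dh}-1)2^{-dh/2}\ge1$ for $j\le J$, every offer is nonempty.

A pick $(a,b)$ from phase $i$ has $f_{i+1}(a,b)\ge-s_i+2s_i=s_i$. By Lemma 4, a later phase $j$ lowers this value by at most $16\cdot4^{j-i}s_j=16\cdot64^{-(j-i)}s_i$. Therefore $f_J(a,b)\ge(1-16/63)s_i>0$. The linear function $f_J$ is positive on all picks, so their convex hull misses the origin. □

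### 4.3 From the game to a lower bound

An *order oracle* for a finite set receives any total order on the ambient space and returns the largest element of the set. It can simulate optimization with an arbitrary objective function and arbitrary side constraints.

**Theorem 7** *There is an absolute constant $k_0$ such that, for $k_0\le k\le n$ and $1\le\Delta\le2^n$, every deterministic algorithm deciding whether $x^*\in P$ needs $\Omega(k^2n\log(\Delta+1))$ calls in the worst case. This holds for finite sets (1) with $O(\log n)$ binary variables and polynomially many constraints, even if an order oracle is available.*

*Proof* Play the game with $d=\lfloor k/8\rfloor$ and $R=2^N-1$. Put $T=\lfloor c_0d^2N\rfloor$, $\nu=2d$, and $p=\lceil\log(2T+2)\rceil=O(\log n)$. Take $\bar w=0$ and $\bar\xi=(\frac12,\dots,\frac12)$.

We answer up to $T$ calls as follows. A label $\xi\in\{0,1\}^p$ is *fresh* if neither it nor its complement $\mathbf 1-\xi$ has appeared in an answer. The *candidates* are the previous answers, together with all points $(2^{-N}z,\xi)$ such that $z$ is in the current offer and $\xi$ is fresh. Return the largest candidate. If it is new, treat $z$ as the player's pick and move to the next offer. The candidate set never grows.

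Let $S^0$ be the final set of answers. Choose a fresh label $\xi$ and a point $z$ in the final offer, and put

$$S^1=S^0\cup\{(2^{-N}z,\xi),\ (-2^{-N}z,\mathbf 1-\xi)\}.$$

Both sets contain all the answers and lie in every candidate set. Thus the answers are correct for both. By Theorem 6, an inequality in $w$ separates $(\bar w,\bar\xi)$ from $S^0$. On the other hand, $(\bar w,\bar\xi)$ is the midpoint of two points of $S^1$.

In either set, each label carries at most one point. That point, or the empty set, is defined by at most $2\nu$ simple inequalities. Lemma 3 now gives two instances of the required form, and the algorithm is wrong on one of them. □

**Corollary 8** *For $k\ge k_0$ and $R\ge1$, deterministic separation over convex hulls of subsets of $\{0,\dots,R\}^k$ needs $\Omega(k^2\log(R+1))$ calls in the worst case, even with an order oracle.*

*Proof* Repeat the argument without labels, taking $d=\lfloor k/2\rfloor$ and identifying $D$ affinely with $\{0,\dots,R\}$. If $k$ is odd, fix the last coordinate at zero. □

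## 5 Randomized algorithms

The sets in Sect. 4 are chosen in response to the calls. Against a randomized algorithm they must be drawn in advance. We hide $d$ chains of random signs in such a way that a call uncovers at most two signs on average.

Short stretches of a chain are hidden in polygons, by a dual form of the decreasing-slope construction of Nemirovski and Yudin [18]; our counting of uncovered signs is in the spirit of [5]. One polygon holds only about $N/\log n$ signs. We therefore use many polygons in each chain, and store the signs of each in a separate continuous variable. Choosing among the polygons takes binary variables, which would let an algorithm jump to the end of a chain. Random keys prevent such jumps.

### 5.1 The instances

Fix a constant $C\ge1$, and let $8\le k\le n$ with $n$ large in terms of $C$. Put

$$d=\lfloor k/8\rfloor,\qquad\lambda=\lceil(C+7)\log n\rceil,\qquad K=\min\{d,\lfloor n/(8\lambda)\rfloor\},$$

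$$\eta=2^{-\lceil3\log n\rceil},\qquad B=4/\eta,\qquad\ell=\lfloor N/\log B\rfloor-2,\qquad L=K\ell.$$

Then $B\ge32$, $\ell\ge2$, $L\le n^3\le1/\eta$, and

$$L=\Omega(kN/\log^2n).\tag4$$

Each chain $i\in\{1,\dots,d\}$ has $K$ *stages* of $\ell$ *levels* each. The $L$ levels $(j,t)$ are ordered lexicographically. Choose signs $\sigma^i_{j,t}\in\{\pm1\}$ and *keys* $\kappa^i_j\in\{0,1\}^\lambda$, all uniformly and independently. Define

$$\gamma^i_{j,t}=\sum_{s\le t}\sigma^i_{j,s}B^{-s},\qquad\gamma^i_j=\gamma^i_{j,\ell},\qquad r_t=2B^{-t-1},$$

$$a_{j,t}=\bigl(L+1-(j-1)\ell-t\bigr)\eta.$$

The numbers $a_{j,t}$ lie in $[\eta,1]$ and fall by $\eta$ at each level. The two *corners* of level $(j,t)$ in chain $i$ are

$$v_t^\pm=(\pm a_{j,t},\ \pm a_{j,t}\gamma^i_{j,t}-r_t)\in\mathbb R^2.$$

Let $F^i_j$ be the convex hull of the $2\ell$ corners of stage $j$.

The continuous variables are $w=(y,u,z)\in\mathbb R^d\times\mathbb R^{K+1}\times\mathbb R$, so $\nu=d+K+2\le k$. Writing $e_i$ for the $i$th unit vector, put

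$$Q^i_j=\{w\in[-1,1]^\nu:\ y=ze_i;\ \ u_s=\gamma^i_sz,\ \forall s<j;\ \ (z,u_j)\in F^i_j\}.$$

The variables $u_s$ with $s>j$ range freely over $[-1,1]$. Let $w^\circ$ have $u_{K+1}=1$ and all other coordinates zero.

A label $\xi$ consists of a header of $1+\lceil\log d\rceil$ bits, followed by $K$ blocks of $\lambda$ bits. Give each chain its own header, beginning with 1. The set $S^0$ consists of the following points $(w,\xi)$.

- If the header belongs to no chain, then $w=0$. These are the *base points*.
- If the header belongs to chain $i$, and block $j$ is the first block that differs from its key $\kappa^i_j$, then $w$ is any point of $Q^i_j$.

The *end point* of chain $i$ is $(w^\circ,\xi)$, where $\xi$ consists of the header and all the keys of that chain. Let $S^i$ be $S^0$ together with this point. Finally, take $\bar w=w^\circ/2$ and $\bar\xi=(\frac12,\dots,\frac12)$.

**Lemma 9** *Each of $S^0,\dots,S^d$ satisfies the hypotheses of Lemma 3, with polynomially many inequalities. The point $(\bar w,\bar\xi)$ lies in $\operatorname{conv}S^i$ for $i\ge1$, and an inequality in $w$ separates it from $S^0$.*

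*Proof* Fix $i$ and $j$, and let $H_t^\pm$ be the value of $u_j-\gamma^i_jz$ at $v_t^\pm$. Since $|\gamma^i_{j,t}-\gamma^i_j|\le\frac32B^{-t-1}$, we have

$$-4B^{-t-1}\le H_t^\pm\le-\tfrac12B^{-t-1}.\tag5$$

Thus $|H_{t+1}^\pm|\le|H_t^\pm|/4$, and the differences $H^\pm_{t+1}-H^\pm_t$ are positive and decreasing. Also $H_\ell^+=H_\ell^-$. It follows that $v_1^-,\dots,v_\ell^-,v_\ell^+,\dots,v_1^+$ are the vertices of $F^i_j$ in cyclic order.

The bottom and top edges have slopes $\gamma^i_{j,1}$ and $\gamma^i_j$. Every other edge has horizontal length $\eta$. All slopes are therefore multiples of $B^{-\ell-1}$, and by (5) they have absolute value at most $3/B$. The intercepts lie in $[-1,1]$ and are multiples of $\eta B^{-\ell-1}$, hence of $2^{-N}$. So $Q^i_j$ is defined by simple inequalities.

The labels split into $O(dK2^\lambda)$ subcubes, according to the header and the position and value of the first incorrect block. The label length is at most $n/8+O(\log n)$, and $\nu\le n/4+2$. This proves the first statement.

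The complement of the label of an end point is the label of a base point. The midpoint of these two points is $(\bar w,\bar\xi)$.

For the last statement, set $\gamma^i_{K+1}=0$ and consider

$$f(w)=\sum_{s=1}^{K+1}\rho^s\Bigl(u_s-\sum_i\gamma^i_sy_i\Bigr).$$

On $Q^i_j$ the terms with $s<j$ vanish, and the term with $s=j$ is negative by (5). For sufficiently small $\rho>0$ we thus have $f\le0$ on $S^0$, while $f(\bar w)>0$. □

### 5.2 Bounding the hidden points

An *extension* of a corner of $F^i_j$ is a point $(w,\xi)$ such that $w$ is a vertex of $Q^i_j$ lying over that corner, and $\xi$ begins with the header of chain $i$ and the keys $\kappa^i_1,\dots,\kappa^i_{j-1}$. It is *proper* if block $j$ differs from $\kappa^i_j$. The base points and the proper extensions belong to $S^0$ and generate its convex hull.

**Lemma 10** *For each linear objective $c$, chain $i$ and level $(j,t)$, there is a number $\Gamma$ with the following properties.*

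1. *It is determined by $c$, the signs of the earlier levels of chain $i$, and the keys $\kappa^i_1,\dots,\kappa^i_{j-1}$.*
2. *The end point of chain $i$, and all extensions of its corners of level $(j,t)$ or later, have value at most $\Gamma$.*
3. *For at least one choice of $\sigma^i_{j,t}$, called favorable, some extension of a corner of level $(j,t)$ has value $\Gamma$.*

*In particular, $\Gamma$ does not increase along a chain.*

*Proof* All points in statement 2 satisfy $y=ze_i$ and $u_s=\gamma^i_sz$ for $s<j$. They also share the header and the first $j-1$ blocks. Maximizing over the other blocks, and over $u_s\in[-1,1]$ for $s>j$, bounds their value by an affine function $\theta+\alpha z+\beta u_j$. The coefficients depend only on the data in statement 1. For each corner of stage $j$, the best extension attains this bound.

Put $a=a_{j,t}$ and $\alpha'=\alpha+\beta\gamma^i_{j,t-1}$, where $\gamma^i_{j,0}=0$. Define

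$$\Gamma=\theta+a\bigl(|\alpha'|+|\beta|B^{-t}\bigr)-\beta r_t.$$

At the corners of level $(j,t)$, the affine function equals $\theta\pm a(\alpha'+\beta\sigma^i_{j,t}B^{-t})-\beta r_t$. This is at most $\Gamma$, with equality for a suitable sign and corner.

A point from a later level, or the end point, has $|z|\le a-\eta$ and $u_j=\gamma'z-r$ for some $\gamma'$ and $r$ with

$$|\gamma'-\gamma^i_{j,t-1}|\le B^{-t}+r_t,\qquad0\le r\le r_t.$$

Its value is at most

$$\theta+(a-\eta)\bigl(|\alpha'|+|\beta|(B^{-t}+r_t)\bigr)-\beta r_t+|\beta|r_t\ \le\ \Gamma-|\beta|(\eta B^{-t}-2r_t)=\Gamma.$$

This proves statements 1–3. The bound for the next level does not depend on the next sign and is attained when that sign is favorable. By statement 2, it is at most $\Gamma$. □

### 5.3 Simulating the oracle

We allow an algorithm to submit its calls in *rounds*, as in Nemirovski [17]. It receives the answers after submitting all calls of the round. A sequential algorithm makes one call per round.

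**Theorem 11** *Let $n$ be sufficiently large, $8\le k\le n$, and $1\le\Delta\le2^n$. The following hold in the worst case for randomized algorithms deciding whether $x^*\in P$, even on sets (1) with polynomially many constraints.*

1. *Every algorithm needs $\Omega(k^2n\log(\Delta+1)/\log^2n)$ calls.*
2. *For fixed $C\ge1$, every algorithm making at most $n^C$ calls per round needs $\Omega(kn\log(\Delta+1)/\log^3n)$ rounds. Here the constants and the polynomial depend on $C$.*

*Proof* Take $C=1$ for statement 1. By (4), we may assume that the algorithm stops after at most $dL$ calls in the first case and at most $L$ rounds in the second. Either way it makes at most $n^{C+3}$ calls.

The base points, extensions and end points of all possible instances form a finite set. As in Sect. 2, we assume that every objective takes distinct values on this set. We may also assume that it has no zero coefficient. Each objective then has a unique *preferred* value for each block of the label.

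We answer the calls with a simulator that uncovers the signs of each chain in order. A key is uncovered together with the last sign of its stage. A chain is *finished* when all its $L$ signs are uncovered. During a round, the *known points* are:

- the base points;
- the proper extensions of corners in stages completed before the round;
- all extensions of the other corners whose signs have been uncovered.

Given an objective $c$, let $\Gamma_i$ be the bound of Lemma 10 at the first covered level of an unfinished chain $i$. While some $\Gamma_i$ exceeds the value of the best known point, the simulator uncovers the next sign of a chain with largest $\Gamma_i$. It then returns the best known point. It never consults a covered sign or key.

*Correctness of the answers.* Call a run *bad* if some objective prefers the value $\kappa^i_j$ for block $j$, where that key was covered at the start of the round. Covered keys are uniform and independent of the objectives of the round. The probability of a bad run is therefore at most $n^{C+3}dK2^{-\lambda}\le n^{-2}$.

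Suppose the run is not bad. If the returned point is of the third kind, it is the best extension of its corner. It then carries the preferred value in the block of its stage, and so it is proper. Hence the returned point always lies in $S^0$. Every proper extension that is not known has value at most some $\Gamma_i$, so the answer is correct for $S^0$. By Lemma 10, it is also correct for $S^i$ as long as chain $i$ is unfinished.

Now choose $i$ uniformly and independently of the simulation. The runs on $S^0$ and $S^i$ agree unless the simulation is bad or finishes chain $i$. By Lemma 9, the probabilities of answering "$x^*\in P$" on these two sets differ by at least $1/3$. Consequently,

$$\Pr[\text{the simulation finishes chain }i]\ge\tfrac13-n^{-2}\ge\tfrac14.\tag6$$

*Counting calls.* Conditional on the past, each uncovered sign is favorable with probability at least $1/2$. A favorable sign produces a known point whose value is at least every current bound, and this ends the loop. A call therefore uncovers at most two signs in expectation. After $T$ calls, the expected number of finished chains is at most $2T/L$. By (6), $T\ge dL/8$, and (4) gives statement 1.

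*Counting rounds.* Fix a chain and a call of some round. Among the signs of this chain that are covered at the start of the round, consider the first that is favorable for the call. Once it is uncovered, the call causes no further uncovering in this chain, since $\Gamma$ does not increase. The probability that none of the first $s$ covered signs is favorable is at most $2^{-s}$. The expected number of signs uncovered in this chain during the round is therefore at most

$$\sum_{s\ge0}\min\{1,n^C2^{-s}\}\le C\log n+3.$$

By (6) and Markov's inequality, there are at least $L/(4(C\log n+3))$ rounds. Together with (4), this gives statement 2. □

## 6 Conclusions and further questions

Fix $\varepsilon>0$. For $n^\varepsilon\le\Delta\le2^n$ and $k_0\le k\le n$, Corollary 2 and Theorem 7 show that the deterministic oracle complexity of exact separation in a mapped space is

$$\Theta(k^2n\log\Delta).$$

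Mapping from $n$ to $k$ dimensions thus reduces the worst-case number of calls by a factor of order $(n/k)^2$. No choice of normalization, stabilization or tilting rule can improve this order. By Theorem 11, randomization can save at most a factor of order $\log^2n$ in this range.

These are worst-case statements about oracle access, and they do not predict running times on typical instances. Our hard sets are unions of polynomially many explicit polytopes. A method that reads the formulation can separate over them by solving one linear program of polynomial size, following Balas [2].

Two questions remain. For $\Delta=1$, a factor of $\log n$ separates the deterministic bounds. Also, the randomized construction for $k=n$ uses a linear number of binary variables, whereas the deterministic one uses only $O(\log n)$. We do not know whether randomization permits a substantially subcubic number of calls when there are only $O(\log n)$ binary variables.
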